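\documentclass[10pt, onecolumn]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\newtheoremstyle{mythm}{3pt}{3pt}{}{16pt}{\bfseries}{:}{.5em}{}
\theoremstyle{mythm}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}

\begin{document}
\title{On the Optimal Rate of Dynamic Centralized Coded Caching with Uncoded Placement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In dynamic coded caching, $K_2$ mobile users with caches of size $M_2$ join $K_1$ fixed users whose caches of size $M_1$ must not be updated. The fixed users hold the Maddah-Ali--Niesen (MN) placement of $N$ files with an integer parameter $t_1=K_1M_1/N$. Zhang, Zheng, Cheng and Chen gave an order-optimal scheme for this problem. We determine the exact optimal worst-case rate over all uncoded placements at the mobile users and all delivery schemes, for every $M_2$ and every $N\geq K_1+K_2$. For $M_2\geq M_1$ it equals $R_1+R_2/(t_1+1)$, where $R_1$ and $R_2$ are the MN rates of the two groups. For $M_2<M_1$ it is the lower convex envelope of an explicit finite set of points, and concatenating two MN placements can be strictly suboptimal. We also find the optimal rate for any number of groups with concatenated MN placements, again with at least as many files as users. The delivery uses only XOR operations and is based on arrays of single parity checks. The converse can be strictly stronger than the acyclic index coding bound.
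\end{abstract}

\section{Introduction}
\IEEEPARstart{C}{aching} moves part of the traffic of a network from busy hours to idle hours. Maddah-Ali and Niesen \cite{MN} showed that caches also create multicasting opportunities among users who request different files. In their scheme (the MN scheme), a server with $N$ files first fills the caches of $K$ users, each of size $M$ files. It then answers their requests with coded messages, each useful to $KM/N+1$ users. A placement phase and the following delivery phase form one \emph{round}.

For a single round, the MN scheme is optimal under uncoded placement when $N\geq K$ \cite{WTP,YMA}, and it is then within a factor of $2.00884$ of the unrestricted optimum \cite{YMA2}. Unequal cache sizes have been studied with decentralized placement \cite{SWXH} and with centralized placement \cite{AOJ,IZY}. Exact results under uncoded placement are also known when some users go offline after the placement \cite{Tun}.

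The MN placement depends on the number of users, so the arrival of a few users would force all the caches to be refilled. Zhang, Zheng, Cheng and Chen \cite{ZZCC} therefore proposed a dynamic model, in which the \emph{fixed} users keep their MN caches and only the caches of the arriving \emph{mobile} users are designed. Their scheme concatenates two MN placements, and merges the messages of the two groups along a saturating matching. It is called the CSM scheme, and its gap to the unrestricted optimum is bounded there by a factor of $12$. Wu \emph{et al.} \cite{WCCL} later designed schemes with small subpacketization for several rounds of arrivals. Products of placements also appear in the Cartesian product of placement delivery arrays \cite{WCWC}, and in dynamic coded computing \cite{LCW}, where optimality is shown up to a constant factor among one-shot schemes. To our knowledge, the optimal rate in the model of \cite{ZZCC} has remained unknown, even when the placement is fixed to the concatenating one.

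In this paper we determine that rate, assuming that the mobile users cache uncoded packets and that there are at least as many files as users. Theorem \ref{th-main} gives the optimal placement and delivery for every cache size of the mobile users. The rate is strictly smaller than that of \cite[Theorem 1]{ZZCC} for all the parameters covered there. Theorem \ref{th-multi} gives the optimal delivery for any number of concatenated groups.

The concatenating placement comes from \cite{ZZCC}. So does the idea of merging groups through $t+1$ symbols that each serve $t$ users, which is close to the splitting used in device-to-device caching \cite{JCM}. We choose these symbols to be a parity-check codeword of the MN message. The parity survives the merging and makes one transmission in each block redundant. We also let different packets be stored at different numbers of mobile users. For the converse, we average over demands as in \cite{WTP,YMA}. We replace the acyclic bound of those papers, which is too weak here, by an uncrossing argument of the kind that proves Shearer's inequality \cite{CGFS}. That submodularity can improve on acyclic bounds is known in index coding \cite{BKL}.

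Section \ref{sec-model} defines the problem. Section \ref{sec-scheme} presents the main results and the scheme, and Section \ref{sec-perf} compares them with earlier rates. Section \ref{sec-conclusion} concludes the paper, and the Appendix contains the proofs.

\section{System Model and Problem Formulation}\label{sec-model}
\subsection{The Centralized Coded Caching Model}
A server holds files $W_0,\ldots,W_{N-1}$ and reaches its users over an error-free shared link. Each file consists of $F$ packets. All packets are independent uniform binary strings of the same length. A placement is \emph{uncoded} if each user with cache size $M$ stores a set of at most $MF$ packets. After the placement, user $k$ requests $W_{d_k}$. The server broadcasts a function of the files, from which every user must recover its file with the help of its cache. The \emph{rate} is the largest broadcast length over all demand vectors $\mathbf{d}$, measured in files.

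For $K$ users and an integer $t=KM/N$, the MN placement cuts $W_n$ into equal subfiles $W^{\mathrm{MN}}_{n,\cA}$, one for each set $\cA$ of $t$ users. It stores $W^{\mathrm{MN}}_{n,\cA}$ at the users in $\cA$.

\begin{lemma}(\cite{MN,YMA2})\label{le-MN}
The MN placement admits the rate $R_{MN}(K;M;N)=\frac{K-t}{t+1}$. If $N\geq K$, every scheme for these $K$ users, with coded or uncoded placement, has rate at least $R_{MN}(K;M;N)/2.00884$.
\end{lemma}

\subsection{The Dynamic Coded Caching Problem}
The $(K_1,K_2;M_1,M_2;N)$ system of \cite{ZZCC} has a set $\cK_1$ of $K_1$ fixed users with cache size $M_1$, and a set $\cK_2$ of $K_2\geq1$ mobile users with cache size $M_2$. Put $t_g=K_gM_g/N$ for $g=1,2$. We assume that $t_1$ is an integer with $1\leq t_1<K_1$, and that the fixed users hold the MN placement. Their subfiles may be cut into smaller packets, but their cache contents do not change. We allow any real $t_2\in[0,K_2]$.

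Let $R_u^*$ be the infimum of the rate over all $F$, all uncoded placements at the mobile users and all delivery schemes. The placement need not be symmetric, and the delivery need not be linear.

We also consider $G$ groups $\cK_1,\ldots,\cK_G$ that arrive in different rounds, with integers $t_g=K_gM_g/N\in[1,K_g)$. In the \emph{concatenating placement}, each arriving group applies the MN placement to every existing subfile. Whatever the order of arrival, $W_n$ ends up cut into equal subfiles $W_{n,\cT}$, one for each set $\cT$ of users with $|\cT\cap\cK_g|=t_g$ for all $g$. Throughout the paper, $W_{n,\cT}$ denotes the part of $W_n$ stored at exactly the users in $\cT$.

\section{The Window Placement and the Parity Array Delivery Scheme}\label{sec-scheme}
\subsection{Baseline Scheme}
Our baseline is the main theorem of \cite{ZZCC}, with its two cases written as one formula.

\begin{lemma}(CSM scheme \cite[Theorem 1]{ZZCC})\label{le-CSM}
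Let $t_g\in[1,K_g)$ be an integer for $g=1,2$. Put $(a,b)=(1,2)$ if $M_1<M_2$, and $(a,b)=(2,1)$ otherwise. The concatenating placement admits a rate of at most
\begin{equation}\label{eq-CSM}
R_{CSM}=\frac{K_a-t_a}{t_a+1}+\frac{K_b-t_b}{(t_a+1)t_b}+\frac{K_a-t_a}{t_at_b}.
\end{equation}
\end{lemma}

The last term of \eqref{eq-CSM} accounts for a rounding. The exact number of transmissions, computed in the appendix of \cite{ZZCC}, gives a rate that is at least the sum of the first two terms.

\subsection{The Main Results and the Proposed Design}
We use the constants
\[
\lambda=\frac{M_1}{N},\qquad \mu=\lambda K_2,\qquad \rho=\frac1\lambda-1,\qquad \beta=\frac{t_1}{t_1+1},\qquad R_1=\frac{K_1-t_1}{t_1+1}=\beta\rho .
\]
Thus $M_2\geq M_1$ if and only if $t_2\geq\mu$. For integers $0\leq s\leq K_2$, let
\[
c_s=\frac{K_2-s}{s+1},\qquad w_s=\binom{K_2}{s}\rho^{-s},\qquad \gamma_s=c_s-\frac{\rho s}{s+1}=\frac{K_2-s/\lambda}{s+1}.
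\]
Let $c(x)$ be the piecewise linear interpolation of $(c_s)$. Then $c(t_2)$ is the MN rate of the mobile users alone, with memory sharing. Define
\[
\Psi(x)=R_1+\frac{c(x)}{t_1+1},\qquad 0\leq x\leq K_2 .
\]
Both $c$ and $\Psi$ are convex and decreasing.

A \emph{window} is a pair of integers $(l,h)$ with $0\leq l\leq h<K_2$ and $l<\mu$. In particular $\gamma_l>0$. The weights of the window are
\[
q_l=\frac{\rho w_{l+1}}{\gamma_l},\qquad q_s=w_s\quad(l<s\leq h),\qquad Q=\sum_{s=l}^hq_s .
\]
They form a truncated binomial distribution with a modified first term. With the window we associate the point
\begin{equation}\label{eq-window}
\tau_{l,h}=\frac1Q\sum_{s=l}^h sq_s,\qquad R_{l,h}=\frac1Q\left(\sum_{s=l}^hq_s\Psi(s)+R_1w_{h+1}\right).
\end{equation}

\begin{theorem}\label{th-main}
Consider a $(K_1,K_2;M_1,M_2;N)$ system with $N\geq K_1+K_2$, in which the fixed users hold the MN placement with an integer $t_1\in[1,K_1)$. The optimal rate under uncoded placement at the mobile users is as follows.
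\begin{itemize}
\item[(i)] If $M_1\leq M_2\leq N$, then
\[
R_u^*=\Psi(t_2)=\frac{K_1-t_1+c(t_2)}{t_1+1}.
\]
\item[(ii)] If $0\leq M_2<M_1$, then $R_u^*$ is the value at $t_2$ of the lower convex envelope of the point $(\mu,\Psi(\mu))$ and the points $(\tau_{l,h},R_{l,h})$ of all the windows.
\end{itemize}
\end{theorem}

\begin{theorem}\label{th-multi}
Consider $G$ groups with integers $t_g\in[1,K_g)$ and $N\geq K_1+\cdots+K_G$. Number the groups so that $M_1\leq\cdots\leq M_G$, regardless of their order of arrival. Under the concatenating placement, the minimum rate over all delivery schemes is
\begin{equation}\label{eq-con}
R_{con}=\sum_{g=1}^G\frac{K_g-t_g}{(t_1+1)(t_2+1)\cdots(t_g+1)}.
\end{equation}
No smaller rate is possible if group $G$ uses any other uncoded placement while the other groups keep their caches.
\end{theorem}

Hence, if the groups arrive in order of nondecreasing cache size, then in each round concatenation is an optimal uncoded placement for the newcomers, given the concatenated caches of the earlier groups. In both theorems the condition on $N$ is needed only for the converse.

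We now describe the design. For a set $\cS\subseteq\cK_g$ and a set $\cT$ of users outside $\cK_g$, define the \emph{message of group $g$}
\begin{equation}\label{eq-message}
X_{\cS|\cT}=\bigoplus_{k\in\cS}W_{d_k,(\cS\setminus\{k\})\cup\cT}.
\end{equation}
In our placements the summands have equal sizes. Every user in $\cT$ can compute $X_{\cS|\cT}$ from its cache. A user $k\in\cS$ stores all the summands except its own, and every subfile that $k$ needs occurs in such a message. It therefore suffices to deliver each $X_{\cS|\cT}$ to the users in $\cS$. We cut the messages into packets and pack them into two kinds of blocks.

\begin{itemize}
\item \textbf{Parity array on $(\cS_1,\ldots,\cS_m;\cT)$.} Here $\cS_g\subseteq\cK_g$ and $|\cS_g|\geq2$ for $g\leq m$, and $\cT$ is a set of users from the other groups. The cells of the array are the tuples $(i_1,\ldots,i_m)\in\cS_1\times\cdots\times\cS_m$. A line in direction $g$ is obtained by fixing $i_r$ for all $r\neq g$. For each $g$ and each such line, take $|\cS_g|-1$ unused packets of $X_{\cS_g|\cT'}$, where
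\[
\cT'=\cT\cup\bigcup_{r\leq m,\ r\neq g}(\cS_r\setminus\{i_r\}).
\]
Append their XOR, and write these $|\cS_g|$ symbols into the cells of the line. The value of a cell is the XOR of the $m$ symbols written into it. The server sends the values of all the cells but one.

\item \textbf{Parity column on $(\cS_1,\cS_2)$.} This block is used only for two groups. Take $|\cS_1|-1$ unused packets of $X_{\cS_1|\cS_2}$, append their XOR, and index these symbols by $i\in\cS_1$. Add one unused packet of $X_{\cS_2|\cS_1\setminus\{i\}}$ to symbol $i$. The server sends all $|\cS_1|$ sums.
\end{itemize}

Theorem \ref{th-multi} uses only parity arrays. The scheme for Theorem \ref{th-main} is given in Algorithm \ref{alg}. Its placement depends on a probability vector $(p_0,\ldots,p_{K_2})$, where $p_s$ is the fraction of each file stored at exactly $s$ mobile users. For an integer $t_2$, the choice $p_{t_2}=1$ gives the concatenating placement. The choice $p_s=q_s/Q$ for $l\leq s\leq h$ gives the \emph{window placement}. The parameters $x_s$ and $z_s$ are the amounts of mobile messages carried by arrays and by columns. Their values are given in the Appendix.

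\begin{algorithm}[htb]
\caption{The Proposed $(K_1,K_2;M_1,M_2;N)$ Scheme}\label{alg}
\begin{algorithmic}[1]
\Procedure{Placement}{$p_0,\ldots,p_{K_2}$}
\For{each subfile $W^{\mathrm{MN}}_{n,\cA}$ of the fixed users}
\State Cut it into parts $W_{n,\cA\cup\cB}$, $\cB\subseteq\cK_2$, of relative sizes $p_{|\cB|}/\binom{K_2}{|\cB|}$
\State Store $W_{n,\cA\cup\cB}$ at the mobile users in $\cB$
\EndFor
\EndProcedure
\Procedure{Delivery}{$\mathbf{d}$, $(x_s)$, $(z_s)$}
\State Form the messages \eqref{eq-message} of both groups
\For{$s=0,\ldots,K_2-1$}
\State $P_s\leftarrow(t_1+1)\binom{K_1}{t_1+1}\binom{K_2}{s+1}$
\For{$\cS_1\subseteq\cK_1$ and $\cS_2\subseteq\cK_2$ with $|\cS_1|=t_1+1$ and $|\cS_2|=s+1$}
\State If $s\geq1$, send $x_sF/(sP_s)$ parity arrays on $(\cS_1,\cS_2;\emptyset)$
\State Send $z_sF/P_s$ parity columns on $(\cS_1,\cS_2)$
\EndFor
\EndFor
\State Send all the unused packets of the messages directly
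\EndProcedure
\end{algorithmic}
\end{algorithm}

\subsection{The Illustration of the Proposed Design}
\begin{example}\label{ex-1}
We take the running example of \cite{ZZCC}, where $\cK_1=\{0,1,2,3\}$, $\cK_2=\{4,5,6\}$, $N=7$, $t_1=3$ and $t_2=2$. The CSM scheme has rate $4/9$ with $F=72$.
\begin{itemize}
\item \textbf{Placement phase}: Use the concatenating placement and cut each of the $12$ subfiles into $3$ packets. Then $F=36$.
\item \textbf{Delivery phase}: For $j\in\cK_2$, let $u_{0,j},u_{1,j},u_{2,j}$ be the packets of $X_{\cK_1|\cK_2\setminus\{j\}}$, and let $u_{3,j}$ be their XOR. For $i\in\cK_1$, let $v_{i,4},v_{i,5},v'_i$ be the packets of $X_{\cK_2|\cK_1\setminus\{i\}}$, and let $v_{i,6}=v_{i,4}\oplus v_{i,5}$. The server sends $v'_0,\ldots,v'_3$ and eleven entries of the array
\[
\begin{pmatrix}
u_{0,4}\oplus v_{0,4}&u_{0,5}\oplus v_{0,5}&u_{0,6}\oplus v_{0,6}\\
u_{1,4}\oplus v_{1,4}&u_{1,5}\oplus v_{1,5}&u_{1,6}\oplus v_{1,6}\\
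u_{2,4}\oplus v_{2,4}&u_{2,5}\oplus v_{2,5}&u_{2,6}\oplus v_{2,6}\\
u_{3,4}\oplus v_{3,4}&u_{3,5}\oplus v_{3,5}&u_{3,6}\oplus v_{3,6}
\end{pmatrix}.
\]
\end{itemize}
The twelve entries have XOR zero, so all of them become known. User $0$ can compute $v_{i,j}$ for $i\neq0$. It thus learns $u_{1,j},u_{2,j},u_{3,j}$, and then $u_{0,j}$ by parity. In the same way user $4$ can compute $u_{i,5}$ and $u_{i,6}$, and learns $v_{i,5}$, $v_{i,6}$ and then $v_{i,4}$. The rate is $15/36=5/12$.

This rate is optimal over all uncoded placements at the mobile users. Indeed, Proposition \ref{pro-converse} in the Appendix with $\phi_s=s/3$ gives $R\geq(21p_0+11p_1+5p_2)/12$. This is at least $\sum_sp_s(15-5s)/12$, which is at least $5/12$ since $\sum_ssp_s\leq2$.
\end{example}

\begin{example}\label{ex-2}
Let $K_1=K_2=6$, $N=12$, $t_1=3$ and $t_2=2$. The bound \eqref{eq-CSM} is $7/3$, and the exact rate of the CSM scheme is $16/9$. By Theorem \ref{th-multi}, the best rate under the concatenating placement is $19/12$.

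Here $\rho=1$ and $\mu=3$. The window $(1,2)$ has weights $(15/2,15)$ and gives the point $(5/3,133/72)$. The window $(2,3)$ has weights $(30,20)$ and gives the point $(12/5,5/4)$. Memory sharing in the proportions $6/11$ and $5/11$ gives $t_2=2$ and rate $52/33<19/12$. So concatenation can be suboptimal even when $t_2$ is an integer.
\end{example}

\section{Performance Analysis}\label{sec-perf}
In this section all $t_g\in[1,K_g)$ are integers, $N\geq\sum_gK_g$, and the groups are numbered as in Theorem \ref{th-multi}. For two groups we have $R_u^*\leq R_{con}$, whichever group is the fixed one. Put $\rho_g=N/M_g-1$ for $g\leq G$, $\rho_{G+1}=0$ and $\Pi_g=\prod_{r\leq g}(t_r+1)$, with $\Pi_0=1$. Since $K_g-t_g=\rho_gt_g$, we can write \eqref{eq-con} as
\begin{equation}\label{eq-layers}
R_{con}=\sum_{g=1}^G\rho_g\left(\frac1{\Pi_{g-1}}-\frac1{\Pi_g}\right)=\sum_{g=1}^G(\rho_g-\rho_{g+1})\left(1-\frac1{\Pi_g}\right).
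\end{equation}

\subsection{Comparison with the CSM Scheme}
For two groups, with $a$ and $b$ as in Lemma \ref{le-CSM},
\[
R_{CSM}-R_{con}=\frac{K_b-t_b}{(t_a+1)t_b(t_b+1)}+\frac{K_a-t_a}{t_at_b}.
\]
The first term is positive, so the improvement is strict even when the CSM scheme loses nothing to rounding. With one array for each pair $(\cS_1,\cS_2)$, our delivery cuts each subfile into $t_b(K_a-t_a)$ packets, against $t_at_b$ in \cite{ZZCC}. Its subpacketization is therefore smaller if $M_a>N/2$ and larger if $M_a<N/2$.

If all the caches have size $M$, then $R_{con}=(N/M-1)(1-1/\Pi_G)$. The CSM scheme has rate $N/M-1$ in this case. So does the Cartesian product of identical MN arrays in \cite[Theorem 2]{WCWC}.

\subsection{Comparison with the Decentralized Scheme}
The scheme of \cite{SWXH} has rate $R_D=\sum_i\prod_{j\leq i}(1-m_j)$, where $m_1\leq m_2\leq\cdots$ are the cache sizes of the individual users divided by $N$. Summing the geometric series within each group gives
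\[
R_D=\sum_{g=1}^G(\rho_g-\rho_{g+1})\left(1-\prod_{r\leq g}\Big(1-\frac{t_r}{K_r}\Big)^{K_r}\right).
\]
Since $(1-t_r/K_r)^{K_r}\leq \exp(-t_r)<1/(t_r+1)$, a comparison with \eqref{eq-layers} shows that $R_{con}<R_D$ always holds. The corresponding statement in \cite[Remark 2]{ZZCC} needs a further condition on the parameters.

\subsection{Order-optimality and the Acyclic Bound}
\begin{remark}
Let $R^*$ be the optimal rate when all the caches may be redesigned and coded placement is allowed. Lemma \ref{le-MN}, applied to one group at a time, gives $\frac{K_g-t_g}{t_g+1}\leq2.00884R^*$ for every $g$. By \eqref{eq-con},
\[
R_{con}\leq2.00884\,R^*\sum_{g=1}^G\frac1{\Pi_{g-1}} .
\]
As $\Pi_{g-1}\geq2^{g-1}$, the gap to $R^*$ is less than $3.02$ for two groups and less than $4.02$ for any number of groups.
\end{remark}

\begin{remark}
The acyclic bound of \cite{WTP,YMA} orders the users and sums, over $i$, the fraction of a file stored at none of the first $i$ users. Take the concatenating placement with $K_1=K_2=3$ and $t_1=t_2=1$. Successive users of one group multiply this fraction by $2/3$, $1/2$ and $0$. The best order therefore gives $\frac23+\frac49+\frac29+\frac19=\frac{13}9$, whereas the optimal rate is $R_{con}=\frac32$.
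\end{remark}

\section{Conclusion}\label{sec-conclusion}
We determined the optimal rate when mobile users with uncoded caches join fixed users who hold an MN placement, provided that there are at least as many files as users. Under the same condition we determined the optimal delivery rate for any number of concatenated groups. The exact rate remains open for coded placement at the mobile users and for fewer files than users. So does the best placement for a third or later group whose caches are smaller than those of an earlier group.

\section*{Appendix: The Proofs of Theorems \ref{th-main} and \ref{th-multi}}
We first analyze the scheme, then derive the lower bounds, and finally prove the two theorems. Since $c_{K_2}=0$, any term with the factor $c_{K_2}$ is read as zero. From the definitions, the weights of a window $(l,h)$ satisfy
\begin{equation}\label{eq-balance}
\gamma_lq_l=\rho w_{l+1},\qquad c_sq_s=\rho w_{s+1}\quad(l<s\leq h).
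\end{equation}

\subsection{The Rate of the Scheme}
\begin{proposition}\label{pro-decode}
In a parity array or a parity column, every user in $\cS_g$ recovers all the packets that the block takes from the messages of group $g$.
\end{proposition}
\begin{proof}
In an array, the symbols written along any one line have XOR zero. Hence the values of all the cells have XOR zero, and the omitted value can be computed. Let $k\in\cS_g$, and consider a cell with $i_g\neq k$. For $r\neq g$, the symbol written there in direction $r$ is a function of a message $X_{\cS_r|\cT'}$ with $k\in\cS_g\setminus\{i_g\}\subseteq\cT'$. So user $k$ can remove it. On each line in direction $g$, user $k$ thus learns all the symbols but one, and the parity gives the last.

In a column, a user in $\cS_2$ can compute $X_{\cS_1|\cS_2}$ and remove its contribution. A user $k\in\cS_1$ can compute $X_{\cS_2|\cS_1\setminus\{i\}}$ for all $i\neq k$. It learns all the symbols with $i\neq k$, and again the parity gives the last.
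\end{proof}

\begin{proposition}\label{pro-rate}
Let $p_s,x_s,z_s$, $0\leq s\leq K_2$, be nonnegative rational numbers with $\sum_sp_s=1$ and $x_0=0$, such that
\begin{equation}\label{eq-feasible}
x_s+z_s\leq c_sp_s\quad(0\leq s\leq K_2),\qquad \frac{s+1}{s}x_s+z_{s-1}\leq\rho p_s\quad(1\leq s\leq K_2).
\end{equation}
Then, for a suitable $F$, Algorithm \ref{alg} is a valid scheme with $t_2=\sum_ssp_s$ and rate
\begin{equation}\label{eq-rate}
\sum_sp_s\Psi(s)+\beta\sum_s(c_sp_s-x_s-z_s).
\end{equation}
\end{proposition}
\begin{proof}
Choose $F$ so that all the numbers of packets and blocks are integers. A mobile user stores a fraction $\sum_ssp_s/K_2$ of each file, which gives the stated $t_2$.

Say that a message has level $s$ if each of its summands is stored at $s$ mobile users. At level $s$, the messages of the fixed group contain $R_1p_sF=\beta\rho p_sF$ packets in total. Those of the mobile group contain $c_sp_sF$ packets. Consider the blocks with $|\cS_2|=s+1$.
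\begin{itemize}
\item An array takes $(t_1+1)s$ mobile packets of level $s$ and $t_1(s+1)$ fixed packets of level $s$. It uses $(t_1+1)(s+1)-1$ transmissions, which is $t_1s$ fewer than the number of packets taken.
\item A column takes $t_1+1$ mobile packets of level $s$ and $t_1$ fixed packets of level $s+1$. It uses $t_1+1$ transmissions, which is $t_1$ fewer than the number of packets taken.
\end{itemize}
So the algorithm takes $(x_s+z_s)F$ mobile packets of level $s$. It takes $\beta(\frac{s+1}sx_s+z_{s-1})F$ fixed packets of level $s\geq1$, and none of level $0$. By symmetry, all the messages of one group and one level supply equally many packets. Hence \eqref{eq-feasible} ensures that no message runs out. By Proposition \ref{pro-decode}, all the users decode.

Each block saves $\beta$ transmissions for every mobile packet that it takes. The rate is therefore $R_1+\sum_sc_sp_s-\beta\sum_s(x_s+z_s)$. This equals \eqref{eq-rate}, because $\Psi(s)=R_1+(1-\beta)c_s$.
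\end{proof}

\subsection{The Lower Bounds}
Fix an uncoded placement and a demand vector with distinct entries, and let $Y$ be the broadcast. A packet of $W_{d_k}$ that user $k$ does not store is \emph{wanted} by $k$. Its \emph{audience} consists of $k$ and the users who store it. For a set $\cU$ of wanted packets, let $\cU^c$ be the set of all the other packets of the library, and put
\[
e(\cU)=H(Y\mid\cU^c).
\]
Entropy is measured in packets, so $0\leq e(\cU)\leq RF$ for a scheme of rate $R$.

\begin{lemma}\label{le-shearer}
Let $\cG$ be a set of users and $\cU$ a set of wanted packets. Let $\cU^{(i)}$ consist of the packets of $\cU$ whose audience has at most $i$ members in $\cG$. If $0\leq j\leq|\cG|$ and $\cU^{(j)}=\cU$, then
\[
j\,e(\cU)-\sum_{i=0}^{j-1}e(\cU^{(i)})\geq\big|\{\text{packets of $\cU$ wanted by users in $\cG$}\}\big|.
\]
\end{lemma}
\begin{proof}
For $k\in\cG$, partition $\cU$ into the packets $\cC_k$ stored by $k$, the packets $\cD_k$ wanted by $k$, and the rest $\cU_k$. The cache of $k$ is contained in $\cU^c\cup\cC_k$, and together with $Y$ it determines $\cD_k$. Since the packets are independent,
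\begin{equation}\label{eq-one-user}
e(\cU)-e(\cU_k)=I(Y;\cC_k,\cD_k\mid\cU^c)\geq I(Y;\cD_k\mid\cU^c,\cC_k)=|\cD_k|.
\end{equation}

The function $e(\cU)=H(Y,\cU^c)-|\cU^c|$ is submodular. In the list $(\cU_k)_{k\in\cG}$, repeatedly replace two incomparable sets by their union and their intersection. This step does not increase the sum of the values of $e$, and it preserves the number of sets containing each packet. It strictly increases the sum of the squared sizes, so the process ends in a chain.

A packet of $\cU$ with $i$ audience members in $\cG$ lies in exactly $|\cG|-i$ of the sets. So the chain is $\cU^{(0)}\subseteq\cdots\subseteq\cU^{(|\cG|-1)}$, and
\[
\sum_{k\in\cG}e(\cU_k)\geq\sum_{i=0}^{j-1}e(\cU^{(i)})+(|\cG|-j)\,e(\cU).
\]
Summing \eqref{eq-one-user} over $k\in\cG$ completes the proof.
\end{proof}

Call a sequence $(\phi_s)$ \emph{admissible} if $0=\phi_0\leq\phi_1\leq\cdots\leq\phi_{K_2}\leq1$ and $\phi_s/s$ is nonincreasing for $s\geq1$.

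\begin{proposition}\label{pro-converse}
Let $N\geq K_1+K_2$. Consider a scheme of rate $R$ with an uncoded placement in which every packet is stored at exactly $t_1$ fixed users. Let $p_s$ be the fraction of the library stored at exactly $s$ mobile users. Then $\sum_ssp_s\leq t_2$, and every admissible sequence satisfies
\begin{equation}\label{eq-converse}
R\geq\sum_{s=0}^{K_2}p_s\big[\Psi(s)+\beta(c_s\phi_{s+1}-\rho\phi_s)\big].
\end{equation}
\end{proposition}
\begin{proof}
The first claim is the sum of the cache constraints of the mobile users.

For $0\leq j\leq K_2$, let $\cV_j$ be the set of wanted packets whose audience contains at most $j$ mobile users. Let $\cV_j'\subseteq\cV_j$ consist of those wanted by mobile users. Draw $\mathbf{d}$ uniformly from the demand vectors with distinct entries, and let $E_j$ and $E_j'$ be the expectations of $e(\cV_j)/F$ and $e(\cV'_j)/F$. Put
\[
\Delta_s=E_s-E_{s-1},\qquad \Delta'_s=E'_s-E'_{s-1},\qquad y_s=c_{s-1}p_{s-1},
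\]
with $E_{-1}=E'_{-1}=y_0=0$.

There are $p_sNF$ packets stored at exactly $s$ mobile users. Each is wanted by a fixed user with probability $(K_1-t_1)/N$, and its audience then has $t_1+1$ fixed and $s$ mobile members. It is wanted by a mobile user with probability $(K_2-s)/N$, and its audience then has $t_1$ fixed and $s+1$ mobile members.

Apply Lemma \ref{le-shearer} to $\cV_j$ with $\cG=\cK_2$, and take expectations. This gives
\[
jE_j-\sum_{i=0}^{j-1}E_i\geq\sum_{s=0}^{j-1}(K_2-s)p_s=\sum_{s=1}^jsy_s .
\]
The left side equals $\sum_{s=1}^js\Delta_s$. The same argument applies to $\cV_j'$. Thus, for every $j$,
\begin{equation}\label{eq-mobile}
\sum_{s=1}^js(\Delta_s-y_s)\geq0,\qquad\sum_{s=1}^js(\Delta'_s-y_s)\geq0 .
\end{equation}

We use Abel summation in the following form: if all the partial sums of a sequence are nonnegative, then so is its sum with nonnegative nonincreasing weights. With the weights $1/s$, the second inequality in \eqref{eq-mobile} and $E'_0=0$ give
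\begin{equation}\label{eq-mobile-only}
E'_j\geq\sum_{s=0}^jy_s .
\end{equation}

Next apply Lemma \ref{le-shearer} to $\cU=\cV_j$ with $\cG=\cK_1$. Here $\cU^{(i)}$ is empty for $i<t_1$, while $\cU^{(t_1)}=\cV_j'$ and $\cU^{(t_1+1)}=\cU$. Hence $(t_1+1)E_j-E'_j\geq(K_1-t_1)\sum_{s\leq j}p_s$. By \eqref{eq-mobile-only}, for every $j$,
\begin{equation}\label{eq-fixed}
\sum_{s=0}^j\big(\Delta_s-R_1p_s-(1-\beta)y_s\big)\geq0 .
\end{equation}

Use the weights $1-\phi_s$ in \eqref{eq-fixed} and the weights $\phi_s/s$ in the first inequality of \eqref{eq-mobile}. Adding the results, we get
\[
R\geq E_{K_2}=\sum_{s=0}^{K_2}\Delta_s\geq\sum_{s=0}^{K_2}\big[(1-\phi_s)R_1p_s+(1-\beta+\beta\phi_s)y_s\big].
\]
Collecting the coefficient of each $p_s$ gives \eqref{eq-converse}.
\end{proof}

The next lemma provides the admissible sequence that matches the windows.

\begin{lemma}\label{le-weights}
Let $L$ be an affine function with $L(\mu)\leq\Psi(\mu)$ and $L(\tau_{l,h})\leq R_{l,h}$ for all the windows. Suppose that $L(x)>\Psi(x)$ for some $x\in[0,\mu)$. Then some admissible sequence satisfies
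\begin{equation}\label{eq-target}
\Psi(s)+\beta(c_s\phi_{s+1}-\rho\phi_s)\geq L(s),\qquad s=0,\ldots,K_2 .
\end{equation}
\end{lemma}
\begin{proof}
We repeatedly use the following fact.
\begin{itemize}
\item[$(*)$] If $f$ is convex, $u<v$ and $f(u)\leq0\leq f(v)$, then $f(x)\geq0$ for all $x\geq v$.
\end{itemize}
Put $D=(\Psi-L)/\beta$, so that \eqref{eq-target} reads $D(s)+c_s\phi_{s+1}-\rho\phi_s\geq0$. For a real number $y$, define the convex function
\[
D_y(x)=D(x)+y(K_2-x/\lambda)=D(x)+y(K_2-x-\rho x).
\]

\emph{Step 1: The lower end of the window.} The function $D$ is affine between consecutive integers, is negative somewhere in $[0,\mu)$, and satisfies $D(\mu)\geq0$. So it is negative at some integer below $\mu$. Therefore
\[
\alpha=\max_{s\in\mathbb{Z},\ 0\leq s<\mu}\ \frac{-D(s)}{K_2-s/\lambda}
\]
is positive. Let $l$ attain the maximum. Then $D_\alpha(l)=0$, and $D_\alpha(s)\geq0$ for all integers $s<\mu$. Since $D_\alpha(\mu)=D(\mu)\geq0$, fact $(*)$ shows that $D_\alpha(s)\geq0$ for all integers $0\leq s\leq K_2$.

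\emph{Step 2: A solution that need not be monotone.} Set $\psi_s=\alpha$ for $0\leq s\leq l+1$, and continue by
\begin{equation}\label{eq-rec}
(K_2-s)\psi_{s+1}=\rho s\psi_s-D(s),\qquad l\leq s<K_2 .
\end{equation}
For $s=l$ this equation already holds, because $D_\alpha(l)=0$. From \eqref{eq-rec} we obtain
\begin{equation}\label{eq-two-forms}
D_{\psi_s}(s)=(K_2-s)(\psi_s-\psi_{s+1}),\qquad D_{\psi_{s+1}}(s)=\rho s(\psi_s-\psi_{s+1}).
\end{equation}

We claim that $\psi_s\leq\psi_{s-1}\leq\alpha$ and $D_{\psi_s}(s)\geq0$ for $l<s\leq K_2$. For $s=l+1$ this follows from Step 1. Suppose that it holds for some $s$ with $l<s<K_2$, and put $y=\psi_{s+1}$. The first identity in \eqref{eq-two-forms} gives $y\leq\psi_s\leq\alpha$, and the second then gives $D_y(s)\geq0$. Also $D_y(l)\leq D_\alpha(l)=0$, since $K_2-l/\lambda>0$. By $(*)$ we have $D_y(s+1)\geq0$, which proves the claim.

Let $\chi_s=s\psi_s$. Then
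\begin{equation}\label{eq-chi}
D(s)+c_s\chi_{s+1}-\rho\chi_s=
\begin{cases}
D_\alpha(s)\geq0,&0\leq s<l,\\
0,&l\leq s<K_2,\\
D_{\psi_{K_2}}(K_2)\geq0,&s=K_2 .
\end{cases}
\end{equation}

\emph{Step 3: The upper end of the window.} Let $h<K_2$ be the largest integer with $\chi_0\leq\chi_1\leq\cdots\leq\chi_{h+1}$. Then $h\geq l$, so $(l,h)$ is a window. Put
\[
\nu=\chi_{h+1}>0,\qquad\phi_s=\chi_{\min\{s,h+1\}} .
\]
Then $\phi_0=0$, the sequence $\phi_s$ is nondecreasing with maximum $\nu$, and $\phi_s/s$ is nonincreasing. By \eqref{eq-chi}, inequality \eqref{eq-target} holds for $s\leq h$. It holds for all $s$ if $h+1=K_2$.

Suppose that $h+1<K_2$, and consider the convex function $J(x)=D(x)+\nu(c(x)-\rho)$. By \eqref{eq-chi} and the choice of $h$,
\[
J(h)=\rho(\chi_h-\nu)\leq0,\qquad J(h+1)=c_{h+1}(\nu-\chi_{h+2})\geq0 .
\]
By $(*)$ we have $J(s)\geq0$ for all $s\geq h+1$, and this is \eqref{eq-target} for these $s$.

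\emph{Step 4: The bound $\nu\leq1$.} Let $q_s$ be the weights of the window $(l,h)$. By \eqref{eq-balance} and $\chi_l=\frac l{l+1}\chi_{l+1}$,
\[
q_s(c_s\chi_{s+1}-\rho\chi_s)=
\begin{cases}
\rho w_{l+1}\chi_{l+1},&s=l,\\
\rho w_{s+1}\chi_{s+1}-\rho w_s\chi_s,&l<s\leq h .
\end{cases}
\]
Multiply \eqref{eq-chi} by $q_s$ and sum over $l\leq s\leq h$. The sum telescopes, and gives $\sum_sq_sD(s)=-\rho w_{h+1}\nu$. Since $L$ is affine, \eqref{eq-window} now yields
\[
0\leq Q\big(R_{l,h}-L(\tau_{l,h})\big)=\beta\sum_{s=l}^hq_sD(s)+R_1w_{h+1}=R_1w_{h+1}(1-\nu).
\]
Hence $\nu\leq1$, and $(\phi_s)$ is admissible.
\end{proof}

\subsection{The Proof of Theorem \ref{th-main}}
\begin{proof}
\emph{Achievability.} We apply Proposition \ref{pro-rate} in three ways. All the unspecified parameters are zero.
\begin{itemize}
\item For an integer $s$ with $\mu\leq s\leq K_2$, take $p_s=1$ and $x_s=c_s$. Since $\gamma_s\leq0$, condition \eqref{eq-feasible} holds. This gives the point $(s,\Psi(s))$.

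\item If $\mu$ is not an integer, let $l=\lfloor\mu\rfloor$, $p_l=l+1-\mu$ and $p_{l+1}=\mu-l$. Take
\[
x_l=\frac{l}{l+1}\rho p_l,\qquad z_l=\gamma_lp_l,\qquad x_{l+1}=c_{l+1}p_{l+1}.
\]
Then $x_s+z_s=c_sp_s$ for all $s$. The second condition in \eqref{eq-feasible} holds with equality at $s=l$ if $l\geq1$. It also holds at $s=l+1$, because
\[
\frac{l+2}{l+1}x_{l+1}+z_l-\rho p_{l+1}=\frac1{l+1}\sum_sp_s\Big(K_2-\frac s\lambda\Big)=0 .
\]
This gives the point $(\mu,\Psi(\mu))$.

\item For a window $(l,h)$, take $p_s=q_s/Q$ for $l\leq s\leq h$, together with
\[
x_l=\frac l{l+1}\rho p_l,\qquad z_s=\frac{\rho w_{s+1}}{Q}=\rho p_{s+1}\quad(l\leq s<h).
\]
The second condition in \eqref{eq-feasible} holds with equality. By \eqref{eq-balance}, we have $c_sp_s-x_s=\rho w_{s+1}/Q$ for $l\leq s\leq h$. So $c_sp_s-x_s-z_s$ equals $\rho w_{h+1}/Q$ for $s=h$ and vanishes otherwise. By \eqref{eq-rate}, this gives the point $(\tau_{l,h},R_{l,h})$.
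\end{itemize}
The conditions \eqref{eq-feasible}, the cache size and the rate \eqref{eq-rate} are linear in the parameters. So every rational convex combination of these points is achievable. The points are rational, so this proves achievability for rational $t_2$. An irrational $t_2$ is approached from below, and the claimed rate is continuous there.

\emph{Converse.} Consider any scheme of rate $R$ with uncoded placement. Proposition \ref{pro-converse} with $\phi_s=0$ for all $s$ gives
\begin{equation}\label{eq-psi}
R\geq\sum_sp_s\Psi(s)\geq\Psi(t_2),
\end{equation}
since $\Psi$ is convex and decreasing. This proves (i).

For (ii), let $t_2<\mu$. The envelope is convex and piecewise linear, and its domain contains $[0,\mu]$ because $\tau_{0,0}=0$. Let $L$ be an affine function that lies below all the points defining the envelope and agrees with the envelope at $t_2$. We must show that $R\geq L(t_2)$.

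If $L(t_2)\leq\Psi(t_2)$, this follows from \eqref{eq-psi}. Otherwise Lemma \ref{le-weights} applies. In that case $L$ is decreasing, since $L(t_2)>\Psi(t_2)\geq\Psi(\mu)\geq L(\mu)$. By \eqref{eq-converse} and \eqref{eq-target},
\[
R\geq\sum_sp_sL(s)=L\Big(\sum_ssp_s\Big)\geq L(t_2).\qedhere
\]
\end{proof}

\subsection{The Proof of Theorem \ref{th-multi}}
\begin{proof}
\emph{Achievability.} Let $\rho_g$ and $\Pi_g$ be as in \eqref{eq-layers}, so that $\rho_1\geq\cdots\geq\rho_G>\rho_{G+1}=0$. For each $m=1,\ldots,G$, consider all the tuples $(\cS_1,\ldots,\cS_m;\cT)$ with $|\cS_g|=t_g+1$ for $g\leq m$ and $|\cT\cap\cK_g|=t_g$ for $g>m$. Send equally many parity arrays on each of them, so that these arrays have $(\rho_m-\rho_{m+1})F$ cells in total. This is possible for a suitable $F$.

An $m$-dimensional array takes $t_g/(t_g+1)$ packets per cell from the messages of each group $g\leq m$. So the total number of packets taken from group $g$ is
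\[
\frac{t_g}{t_g+1}\sum_{m\geq g}(\rho_m-\rho_{m+1})F=\frac{K_g-t_g}{t_g+1}F .
\]
This is exactly the total size of the messages of group $g$. By symmetry each of them supplies equally many packets, so each is used up exactly. By Proposition \ref{pro-decode}, all the users decode. An $m$-dimensional array uses $1-1/\Pi_m$ transmissions per cell, so the rate is \eqref{eq-layers}.

\emph{Converse.} Let group $G$ use any uncoded placement, and let every packet be stored at exactly $t_g$ users of $\cK_g$ for each $g<G$. For a demand vector with distinct entries, let $\mathcal{P}_g$ be the set of packets wanted by the users of groups $g,\ldots,G$. Let $A_g$ be the average of $e(\mathcal{P}_g)/F$ over these demand vectors.

For $g<G$, apply Lemma \ref{le-shearer} to $\cU=\mathcal{P}_g$ with $\cG=\cK_g$ and $j=t_g+1$. A packet wanted by group $g$ has $t_g+1$ audience members in $\cK_g$, and a packet of $\mathcal{P}_{g+1}$ has $t_g$. On average, group $g$ wants $(K_g-t_g)F$ packets. Hence
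\[
A_g\geq\frac{K_g-t_g+A_{g+1}}{t_g+1},\qquad g<G .
\]

The proof of \eqref{eq-mobile-only} does not use the caches outside the mobile group, so it applies with $\cK_G$ as that group. If $p_s$ is the fraction of the library stored at exactly $s$ users of $\cK_G$, it gives
\[
A_G\geq\sum_sp_s\frac{K_G-s}{s+1}\geq\frac{K_G-t_G}{t_G+1},
\]
where the last step uses convexity and $\sum_ssp_s\leq t_G$. Combining these inequalities yields $R\geq A_1\geq R_{con}$.
\end{proof}

\end{document}
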